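\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{\bf Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cC}{\mathcal C}
\newcommand{\cW}{\mathcal W}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\ii}{\mathrm i}
\newcommand{\pn}[1]{\frac{\partial #1}{\partial\mathbf n}}
\newcommand{\Hyp}[1]{$\mathbf{(H_{#1})}$}
\allowdisplaybreaks

\begin{document}
\title{Local exact controllability of a Cahn--Hilliard system\\ by the heat flux near a corner}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the conserved phase field system with a single control, the heat flux through a part of the boundary. Suppose that the container is a convex polyhedron of $\R^3$ and that the flux acts on an arbitrarily small neighborhood of any vertex. We prove that the nonlinear system is locally exactly controllable to every uncontrolled trajectory of the same mass, with controls of the size of the initial error. This holds in any time and for all positive values of the coefficients. The same is true in Lipschitz polygons and polyhedra when the flux acts on both sides of an angle that is not a multiple of $\pi/2$, or on one side of an angle that is not a multiple of $\pi/4$. In all these cases, every stationary solution is locally stabilizable within its mass class, at any exponential rate, by a finite-dimensional linear feedback. For suitable coefficients, both conclusions fail in a cube heated through one face and in a ball heated through its whole boundary.
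\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded connected open polygon or polyhedron with Lipschitz boundary $\Gamma$. Let $\Gamma_1$ be a relatively open part of $\Gamma$, and put $\Gamma_2=\Gamma\setminus\Gamma_1$. We deal with the conserved phase field system of Caginalp \cite{Cag},
\begin{equation}\label{s1}
\left\{\begin{array}{ll}
(\theta+l_0\varphi)_t-\Delta\theta=0&\text{in }(0,T)\times\Omega,\\[1mm]
\varphi_t-\Delta\mu=0&\text{in }(0,T)\times\Omega,\\[1mm]
\mu=-\nu\Delta\varphi+F'(\varphi)-\gamma_0\theta&\text{in }(0,T)\times\Omega,
\end{array}\right.
\end{equation}
under the boundary and initial conditions
\begin{gather}
\pn\varphi=\pn\mu=0\ \text{ on }\Gamma,\qquad \pn\theta=u\ \text{ on }\Gamma_1,\qquad \pn\theta=0\ \text{ on }\Gamma_2,\label{s2}\\
\varphi(0)=\varphi_o,\qquad\theta(0)=\theta_o.\label{s3}
\end{gather}
The unknowns are the temperature $\theta$, the order parameter $\varphi$ and the chemical potential $\mu$. The coefficients $\nu,l_0,\gamma_0$ are positive, $F(\varphi)=(\varphi^2-1)^2/4$, and the heat flux $u$ is the only control. Whatever $u$ is, the mass $\int_\Omega\varphi$ stays constant.

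This control problem was introduced, in smooth domains, by Colli, Gilardi and Munteanu \cite{CGM}. They linearize around a stationary solution $(\varphi_\infty,\theta_\infty)$, replace $F''(\varphi_\infty)$ by its mean value, and construct a feedback for the resulting constant coefficient system. (The decay stated there has to be restricted to perturbations of zero mass.) They make two spectral assumptions: the eigenvalue zero has multiplicity two, and the unstable eigenvalues are simple. Some assumption is needed, because for particular coefficients two modes resonate and a combination of them leaves no trace on $\Gamma_1$; see Remark~\ref{sharp}. Around a nonconstant state, such hidden modes cannot be read off the spectrum of the Laplacian.

We ask whether the \emph{shape of the container} can exclude hidden modes once and for all, for all coefficients and all states. The answer is that a corner does so. We assume that there is a point $x_0\in\Gamma$ with one of the following properties. If $d=2$, ``edge'' and ``face'' mean vertex and side.
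\begin{itemize}
\item[\Hyp1] $x_0$ is interior to an edge whose inner angle $\alpha$ is not a multiple of $\pi/2$, and near $x_0$ the set $\Gamma_1$ contains both adjacent open faces.
\item[\Hyp2] $x_0$ is interior to an edge whose inner angle $\alpha$ is not a multiple of $\pi/4$, and near $x_0$ the set $\Gamma_1$ contains one adjacent open face.
\item[\Hyp3] $d=3$, and near $x_0$ the set $\Omega$ is an octant with vertex $x_0$ and $\Gamma_1$ contains its three open faces.
\end{itemize}
In a convex polyhedron of $\R^3$, every neighborhood of every vertex satisfies \Hyp1 or \Hyp3 (Remark~\ref{convex}).

Our main result is Theorem~\ref{main}. It says that, under any of these assumptions, \emph{an initial state which is close enough to that of an uncontrolled solution, and has the same mass, can be steered exactly onto that solution in any prescribed time}. No condition is placed on $\nu,l_0,\gamma_0$, on the spectrum, or on the target solution. Two consequences follow. Every stationary solution of the nonlinear system is locally stabilizable in its mass class, at any rate, by a finite-dimensional feedback (Corollary~\ref{feed}). Every solution, however large, can be brought to rest in finite time by an arbitrarily small flux (Corollary~\ref{rest}).

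Let us compare this with earlier work. Internal feedbacks acting on both equations of \eqref{s1} were designed in \cite{BCGM} for stationary targets and in \cite{AFR} for trajectories. The recent paper \cite{Pri} stabilizes the isothermal equation with dynamic boundary conditions, linearized at a constant, by two families of boundary controls. For the nonconserved phase field system on an interval, local controllability to constant states by one boundary control is proved in \cite{GS}, under conditions on the coefficients.

For parabolic systems with fewer boundary controls than equations, near resonances may impose a positive minimal time \cite{ABGT}. In several dimensions, the null controllability results that we know of use a geometric control condition \cite{AL} or a product structure \cite{BBGO,BO}. The closest to ours is that of Boyer and Olive \cite{BO}, who showed by the moment method that, for certain linear systems, acting on nonparallel sides of a rectangle removes the one-dimensional obstructions. None of these methods covers the linearization of \eqref{s1}, which couples equations of orders four and two through a coefficient depending on space and time. We know of no earlier exact controllability result for \eqref{s1}--\eqref{s3}.

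The idea that a corner can make up for missing Cauchy data is not new. Osses and Puel \cite{OP} used expansions at a corner to prove unique continuation for a planar constant coefficient eigenvalue problem, and deduced approximate controllability of a fluid-structure model. See \cite{BPS} for a related effect in scattering. Our treatment of the octant rests on a positivity argument from the theory of Fischer decompositions, see \cite{Ren}.

What we add is a \emph{quantitative} estimate at the corner, valid for variable coefficients and strong enough for exact controllability. The adjoint problem is a cascade of three second order equations, of which only the first unknown is observed. At an edge, we continue the observed trace to complex values of the distance from the edge. Under rotations of this variable by multiples of $\alpha$, the leading contributions of the three unknowns acquire different phases, and a Vandermonde matrix separates them. Two Carleman estimates then carry the information through the polyhedron. The passage to observability follows the telescoping method of \cite{LR,Mil}, combined with analyticity in time as in \cite{EMZ}. The final nonlinear iteration is of the kind used in \cite{LTT,ACU}.

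\section{Construction of a control acting near a corner}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and the scalar product of $L^2(\Omega)$, and also use $\|\cdot\|$ for other norms when no confusion can arise. Let $A$ be the Neumann realization of $-\Delta$, defined by its quadratic form. Let $V_s=D((I+A)^{s/2})$ for $s\ge0$, and $V_{-s}=V_s'$. Then $V_1=H^1(\Omega)\subset L^6(\Omega)$. Since $d\le3$, the Stampacchia estimate gives $V_2\subset L^\infty(\Omega)$. We do not need $V_2\subset H^2(\Omega)$, which fails at reentrant corners.

As in \cite{BCGM,CGM}, up to a constant factor, we take $\sigma=\theta+l_0\varphi$ as a new unknown. We set $l=\gamma_0l_0$ and $Y=(\varphi,\sigma)$. Then \eqref{s1}--\eqref{s2} becomes
\begin{equation}\label{abs}
Y_t+\operatorname{diag}(\nu A^2,A)\,Y=\mathcal N(Y)+\mathcal Bu,\qquad
\mathcal N(Y)=\bigl(-A(F'(\varphi)+l\varphi-\gamma_0\sigma),\ l_0A\varphi\bigr),
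\end{equation}
where $\mathcal Bu=(0,Bu)$ and $Bu\in V_{-1}$ is the functional $q\mapsto\int_{\Gamma_1}uq$. We shall use the spaces
$$X=V_1\times V_0,\qquad X_-=V_{-2}\times V_{-1},\qquad Z=V_2\times V_1,\qquad Z_-=V_{-1}\times V_0.$$
The map $\mathcal N:X\to X_-$ is a continuous cubic polynomial. Let $\Sigma_r=\{t\in\C:0<|t|<r,\ |\arg t|<\pi/4\}$. By the spectral theorem, $S(t)=\operatorname{diag}(e^{-\nu tA^2},e^{-tA})$ is holomorphic in $\Sigma_1$, is a contraction on each of the four spaces, and satisfies
\begin{equation}\label{smooth}
\|S(t)\|_{\mathcal L(X_-,X)}+\|S(t)\|_{\mathcal L(Z_-,Z)}\le C|t|^{-3/4},\qquad t\in\Sigma_1 .
\end{equation}
For $u\in L^2((0,T)\times\Gamma_1)$, the variational theory of the heat equation shows that $\int_0^tS(t-s)\mathcal Bu(s)\,ds$ belongs to $C([0,T];X)$, with norm at most $C\|u\|$. By a \emph{solution} we mean a mild solution $Y\in C([0,T];X)$ of \eqref{abs}. In view of \eqref{smooth}, the contraction principle and the singular Gronwall lemma give local existence, uniqueness, and locally Lipschitz dependence on $(Y(0),u)$; see \cite[Chapter 3]{Hen}.

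Fix a solution $\bar Y$ on $[0,T]$ with $u=0$. Performing the Picard iteration along complex rays, we extend $\bar Y$ to a bounded holomorphic map $\Sigma_{T_1}\to X$. Here $T_1\le\min\{T,1\}$ and the bound depend only on $T$ and on a bound for $\|\bar Y(0)\|_X$. The triple $\Phi=(\bar\varphi,\bar\mu,\bar\theta)$ satisfies, with Neumann conditions,
\begin{equation}\label{ref}
\nu\Delta\bar\varphi=F'(\bar\varphi)-\bar\mu-\gamma_0\bar\theta,\qquad \Delta\bar\mu=\bar\varphi_t,\qquad\Delta\bar\theta=\bar\theta_t+l_0\bar\varphi_t .
\end{equation}
Using the last two equations and then the first one, we see that
\begin{equation}\label{hol}
\Phi\ \text{ is bounded and holomorphic, with values in }V_2^3,\text{ in a complex neighborhood of }I,
\end{equation}
where $I=[T_1/4,T_1/2]$. The control will act during $I$ only. With $a=F''(\bar\varphi)+l$, the linearization of \eqref{abs} around $\bar Y$ and its adjoint are
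\begin{align}
y_t+\nu A^2y+A(ay-\gamma_0z)&=0,& z_t+Az-l_0Ay&=Bu,\label{lin}\\
-p_t+\nu A^2p+aAp-l_0Aq&=0,& -q_t+Aq-\gamma_0Ap&=0.\label{adj}
\end{align}
The functions
\begin{equation}\label{defU}
U_1=q,\qquad U_2=-\gamma_0Ap,\qquad U_3=\frac{\gamma_0}\nu\,p_t
\end{equation}
then satisfy, with Neumann conditions,
\begin{equation}\label{casc0}
\Delta U_1=U_2-\partial_tU_1,\qquad
\Delta U_2=U_3+\frac{F''(\bar\varphi)}\nu\,U_2+\frac l\nu\,\partial_tU_1,\qquad
\Delta U_3=\frac1\nu\,\partial_tU_2 .
\end{equation}
Our task is to recover $U=(U_1,U_2,U_3)$ from the trace of $U_1$ on $\Gamma_1$.

\begin{remark}\label{convex}
Let $\Omega\subset\R^3$ be convex, and let $\Gamma_1$ be a neighborhood of a vertex at which $n$ edges meet. If one of their angles differs from $\pi/2$, then \Hyp1 holds. Otherwise the cone at the vertex cuts the unit sphere in a polygon of area $n\pi/2-(n-2)\pi$. This is positive only for $n=3$, and then \Hyp3 holds. In the plane, every convex polygon other than a rectangle has a vertex to which \Hyp1 applies.
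\end{remark}

\subsection{Unique continuation at the corner}

In this subsection and the next one, all data may depend on a large real parameter $N$. We call a quantity \emph{tame} if its size is at most $N^C$, and \emph{negligible} if its size is at most $e^{-cN}$. A radius is \emph{moderate} if it lies in $[N^{-C},1]$. A statement in this language is asserted for $N\ge N_0$. The number $N_0$ and the positive constants $C,c$ in its conclusion depend only on the geometry and on the constants in its hypotheses. In particular, they do not depend on the Hilbert spaces involved, which are complex and separable. A polynomial map is a finite sum of bounded multilinear maps restricted to the diagonal, and its size is the sum of their norms.

We need two tools from complex analysis. The first is the classical consequence of the two-constants theorem: if $O\subset\C^n$ is open and connected, $Q\subset O\cap\R^n$ is a cube and $O'\subset O$ is compact, then
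\begin{equation}\label{two}
\sup_{O'}\|f\|\le C\,\|f\|_{L^2(Q;E)}^{\delta}\Bigl(\sup_O\|f\|\Bigr)^{1-\delta}
\end{equation}
for all holomorphic $f$ with values in a Hilbert space $E$. The constants $C$ and $\delta\in(0,1)$ depend only on $O,O',Q$.

The second tool turns a derivative into a bounded operator. Let $\widehat E$ be the Hilbert space of power series $f(s)=\sum_{k\ge0}f_ks^k$, $f_k\in E$, with $\|f\|^2_{\widehat E}=\sum(1+k)^2\|f_k\|^2$. We have
\begin{equation}\label{hat}
\sup_{|s|\le1}\|f(s)\|\le\sum_k\|f_k\|\le C\|f\|_{\widehat E}\le C'\sup_{|s|\le2}\|f(s)\| .
\end{equation}
By Young's convolution inequality, a bounded multilinear map between Hilbert spaces acts pointwise between the corresponding spaces $\widehat E$, with comparable norm. Put $Df=\sum_{1\le k\le N}kf_ks^{k-1}$. Cauchy's estimates give
\begin{equation}\label{trunc}
\|D\|_{\mathcal L(\widehat E)}\le N,\qquad \|f'-Df\|_{\widehat E}+\|f''-D^2f\|_{\widehat E}\le C\,2^{-N}\sup_{|s|<4}\|f(s)\| .
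\end{equation}
Note that $\widehat{L^2(\,\cdot\,;E)}=L^2(\,\cdot\,;\widehat E)$, and similarly for Sobolev spaces.

We place the origin at $x_0$. Near it, $\Omega$ coincides with a cone $\cC$. This is the sector $\mathcal S=\{(r\cos\omega,r\sin\omega):r>0,\ 0<\omega<\alpha\}$, the wedge $\mathcal S\times\R$, or the octant $(0,\infty)^3$. Under \Hyp2, the controlled face is $\omega=0$. We write $\cC_R=\cC\cap B_R$ and $\mathcal S_R=\mathcal S\cap B_R$. Let $H^1_*(\cC_R)$ consist of the $H^1$ functions that vanish on $|x|=R$. An equation $\Delta v=f$ in $\cC_R$ is always meant weakly against $H^1_*(\cC_R)$, so it includes the Neumann condition on the faces.

On the sector we use series expansions. Let $\beta=\pi/\alpha$ and
$$m_{\lambda,n}=r^\lambda\cos(n\beta\omega),\qquad n\in\mathbb N_0,\quad\lambda\in\beta\mathbb N_0+2\mathbb N_0,\quad\lambda\ge n\beta .$$
For a Banach space $E$, let $\cW_\rho(E)$ be the space of series $f=\sum f_{\lambda,n}m_{\lambda,n}$ with $|f|_\rho:=\sum\|f_{\lambda,n}\|\rho^\lambda<\infty$. The norm $|\cdot|_\rho$ is submultiplicative, because
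$$m_{\lambda,n}\,m_{\lambda',n'}=\tfrac12\bigl(m_{\lambda+\lambda',n+n'}+m_{\lambda+\lambda',|n-n'|}\bigr).$$
The monomials $m_{n\beta,n}$ are harmonic. A right inverse of $\Delta$ is given by
$$Km_{\lambda,n}=\frac{m_{\lambda+2,n}}{(\lambda+2-n\beta)(\lambda+2+n\beta)} .$$
Multiplication by $m_{\lambda',n'}$ raises $\lambda$ by $\lambda'$ and changes $n\beta$ by at most $n'\beta\le\lambda'$. Hence it decreases neither factor of this denominator. This proves the second of the following inequalities, and the other two are immediate. For $0\le j\le3$,
\begin{equation}\label{K}
|Kf|_\rho\le\rho^2|f|_\rho,\qquad|K^j(Mf)|_\rho\le|M|_\rho\,|K^jf|_\rho,\qquad|f|_{\rho/2}\le C\rho^{-2j}|K^jf|_\rho .
\end{equation}

We first show that an approximate solution is close to an exact one, which is analytic in a sense adapted to the cone.

\begin{lemma}\label{approx}
Let $E$ be a Hilbert space, $\cF:E\to E$ a tame polynomial of degree at most three, and $R$ moderate. Let $\Psi$ be tame in $H^1(\cC_R;E)$, with $\Delta\Psi-\cF(\Psi)$ negligible in $L^2(\cC_R;E)$. Then there are a moderate $\rho\le R$ and a solution of $\Delta\tilde\Psi=\cF(\tilde\Psi)$ in $\cC_\rho$ such that $\tilde\Psi-\Psi$ is negligible in $H^1(\cC_\rho;E)$. Moreover, the following holds for some moderate $\rho'\le\rho/2$.
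\begin{itemize}
\item[$i)$] In the sector, $\tilde\Psi$ is tame in $\cW_{\rho'}(E)$, and $\tilde\Psi-K\cF(\tilde\Psi)$ contains only the monomials $m_{n\beta,n}$.
\item[$ii)$] In the wedge, $x_3\mapsto\tilde\Psi(\cdot,x_3)\in H^1(\mathcal S_{\rho'};E)$ has a tame holomorphic extension to $|x_3|<\rho'$.
\item[$iii)$] In the octant, $\tilde\Psi$ has a tame holomorphic extension, even in each variable, to the polydisc of radius $\rho'$ in $\C^3$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $\Psi$ is tame in $H^1$ and in $L^6$, we have $\|\Psi(\rho\,\cdot)\|_{H^1(\cC_1)}\le L:=N^C\rho^{-1/2}$ for all $\rho\le R$. Put $v=\Psi(\rho\,\cdot)/L$ and $f(v)=\rho^2L^{-1}\cF(Lv)$. The size of $f$ is at most $N^C\rho$. Thus a moderate choice of $\rho$ makes it smaller than a constant $\varepsilon_0$, which we take small depending on $\cC$ only.

As $H^1\subset L^6$, on each fixed ball of $H^1$ the map $f:H^1\to L^2$ has bound and Lipschitz constant $O(\varepsilon_0)$. Also, $\|v\|_{H^1}\le1$ and $\Delta v-f(v)$ is negligible. The contraction principle gives $\tilde v\in v+H^1_*(\cC_1;E)$ with $\Delta\tilde v=f(\tilde v)$ and $\tilde v-v$ negligible in $H^1$. In particular, $\|\tilde v\|_{H^1}\le2$. It remains to prove $i)$--$iii)$ for $\tilde v$ with fixed radii and bounds, and to scale back.

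$i)$ By even reflection and interior regularity, $\tilde v$ is bounded in $H^2$ near the arc $r=1/2$. So the cosine coefficients $c_n$ of its trace on this arc satisfy $\sum(1+n)^2\|c_n\|^2\le C$. The harmonic function $h=\sum c_n2^{n\beta}m_{n\beta,n}$ is therefore bounded in $\cW_{1/2}\cap H^1(\mathcal S_{1/2})$. The inverse $K_0:L^2\to H^1_*(\mathcal S_{1/2})$ of $\Delta$ is bounded on $\cW_{1/2}$, since
$$K_0m_{\lambda,n}=\frac{m_{\lambda+2,n}-2^{n\beta-\lambda-2}\,m_{n\beta,n}}{(\lambda+2)^2-n^2\beta^2}.$$
Hence the equation $w=h+K_0f(w)$ has a solution in a fixed ball of $\cW_{1/2}$, by contraction. This solution lies in a fixed ball of $H^1$, where the same map is also a contraction. As $\tilde v$ solves the same equation, $w=\tilde v$. Finally, $K_0-K$ produces only the monomials $m_{n\beta,n}$.

$ii)$ We use the parameter trick, see \cite{Ang}. Take $\chi\in C_c^\infty(B_1)$ equal to $1$ on $B_{3/4}$. For small real $\xi$, the map $\Theta_\xi(x)=x+\xi\chi(x)\mathbf e_3$ is a diffeomorphism of $\cC_1$. The function $w=\tilde v\circ\Theta_\xi$ belongs to $\tilde v+H^1_*$ and satisfies
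$$\int_{\cC_1}a_\xi\nabla w\cdot\nabla\zeta+\int_{\cC_1}J_\xi f(w)\zeta=0\qquad\text{for all }\zeta\in H^1_*(\cC_1),$$
where $J_\xi=\det\Theta_\xi'$ and $a_\xi=J_\xi(\Theta_\xi')^{-1}(\Theta_\xi')^{-T}$. These coefficients are holomorphic in $\xi$, and they differ from $1$ and from the identity matrix by $O(|\xi|)$ in $L^\infty$. For complex $|\xi|<c$, the contraction principle gives a unique solution $w\in\tilde v+H^1_*$ with $\|w-\tilde v\|_{H^1}\le10$, and this solution is holomorphic in $\xi$. For real $\xi$ it equals $\tilde v(\cdot+\xi\mathbf e_3)$ on $\cC_{3/4}$. Cauchy's estimates yield $\|\partial_3^k\tilde v\|_{H^1(\cC_{3/4})}\le C^{k+1}k!$. The claim follows from the Sobolev embedding in the variable $x_3$.

$iii)$ Reflect $\tilde v$ evenly to $B_1$, and repeat the last argument with $\Theta_\xi(x)=x+\chi(x)\xi$, $\xi\in\R^3$.
\end{proof}

The next lemma is needed only for the octant. We set $b(x)=x_1^2x_2^2x_3^2$.

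\begin{lemma}\label{fischer}
Let $P$ be a homogeneous polynomial of degree $n\ge6$ on $\R^3$, with values in a Hilbert space. If $P$ is divisible by $b$, then $\sup_{\mathbb S^2}\|P\|\le Cn^{13}\sup_{\mathbb S^2}\|\Delta^3P\|$.
\end{lemma}

\begin{proof}
Testing with unit vectors, we may take $P=bp$ scalar. Write $P=\sum_j|x|^{2j}h_{n-2j}$ with $h_k$ harmonic and homogeneous of degree $k$. Since $\Delta(|x|^{2j}h_k)=2j(2j+2k+1)|x|^{2j-2}h_k$, on the sphere we have $\Delta^3P=\sum_{j\ge3}c_jh_{n-2j}$ with $c_j\ge1$. The polynomial $p$ has degree $n-6$, so it is orthogonal on $\mathbb S^2$ to $h_n,h_{n-2},h_{n-4}$. Therefore
$$\int_{\mathbb S^2}b\,|p|^2=\int_{\mathbb S^2}P\bar p\le\|\Delta^3P\|_{L^2(\mathbb S^2)}\|p\|_{L^2(\mathbb S^2)}.$$
The addition theorem for spherical harmonics gives $\sup_{\mathbb S^2}|p|\le Cn\|p\|_{L^2}$. The part of the sphere where $\min_k|x_k|<cn^{-2}$ has area at most $12\pi cn^{-2}$. For small $c$, it thus carries at most half of $\int|p|^2$. Hence $\int b|p|^2\ge c'n^{-12}\|p\|_{L^2}^2$. We conclude by using $|P|\le|p|$ on the sphere.
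\end{proof}

We come to the key estimate. Let $E_0,E$ be Hilbert spaces. Let $\mathcal G:E_0\to E_0$ and $M_{jk}:E_0\to\mathcal L(E)$, $1\le k\le j\le3$, be tame polynomials of degrees at most three and two, respectively. We consider the system
\begin{equation}\label{casc}
\Delta\Phi=\mathcal G(\Phi)+e_0,\qquad\Delta U_j=U_{j+1}+\sum_{k\le j}M_{jk}(\Phi)U_k+e_j\quad(j=1,2,3),\qquad U_4:=0 .
\end{equation}

\begin{proposition}\label{corner}
Assume one of \Hyp1--\Hyp3, and let $R$ be moderate and so small that the assumption describes $\Omega$ and $\Gamma_1$ in $B_R$. Let $(\Phi,U)$ be tame in $H^1(\cC_R;E_0\times E^3)$ and satisfy \eqref{casc}, with $e_0,\dots,e_3$ negligible in $L^2$. If $U_1$ is negligible in $L^2(\Gamma_1\cap B_R;E)$, then $U$ is negligible in $L^2(\cC_\rho;E^3)$ for some moderate $\rho$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{approx} to $\Psi=(\Phi,U)$. The trace operator on a cone of moderate radius has tame norm, so the assumption on $U_1$ is preserved. After reducing $R$, we may thus suppose that $e_0=\dots=e_3=0$ and that $i)$, $ii)$ or $iii)$ holds with $\rho'=R$.

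\smallskip\noindent\emph{The sector.} Put $f_j=\sum_{k\le j}M_{jk}(\Phi)U_k$. The series $U_j-K(U_{j+1}+f_j)$ contains only the monomials $m_{n\beta,n}$. Applying $K^{j-1}$, we get
$$K^{j-1}U_j=P_j+K^jU_{j+1}+K^jf_j,\qquad P_j=\sum_{n\ge0}p_{j,n}\,m_{n\beta+2j-2,\,n},$$
and $|P_j|_R$ is tame. For $\rho\le R/10$, set $\Xi=\sum_{j=1}^3|K^{j-1}U_j|_\rho$. Only indices $k\le j$ occur in $f_j$, so \eqref{K} gives $|K^jf_j|_\rho\le N^C\rho^2\,\Xi$. Summing the above identities, we find
\begin{equation}\label{split}
|U_1-P_1-P_2-P_3|_\rho\le N^C\rho^2\,\Xi,\qquad\Xi\le3\sum_j|P_j|_\rho+N^C\rho^2\,\Xi,
\end{equation}
with $C$ independent of $\rho$. We fix a moderate $\rho$ such that $N^C\rho^2\le N^{-2}$.

For $f\in\cW_R$, the traces $f(r,0)$ and $f(r,\alpha)$ extend to holomorphic functions of $\log r$ in the half-plane $\operatorname{Re}\log r<\log R$. They are bounded there by $|f|_{|r|}$. Let $\omega_k=0$ for even $k$ and $\omega_k=\alpha$ for odd $k$. We use the three values
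$$k=0,1,2\ \text{ under \Hyp1},\qquad k=0,2,4\ \text{ under \Hyp2}.$$
For each of them, the side $\omega=\omega_k$ is observed. We apply \eqref{two} to $\zeta\mapsto U_1(\rho e^\zeta,\omega_k)$, with $O=\{\operatorname{Re}\zeta<1\}$, $Q=(-1,0)$ and $O'=\ii[0,6\alpha]$. It follows that $U_1(\rho e^{\ii(s+k\alpha)},\omega_k)$ is negligible, uniformly for $0\le s\le2\alpha$.

Put $g_j(s)=P_j(\rho e^{\ii s},0)$. Since $e^{\ii n\beta k\alpha}\cos(n\beta\omega_k)=1$ for every $n$, we have
\begin{equation}\label{rot}
(P_1+P_2+P_3)(\rho e^{\ii(s+k\alpha)},\omega_k)=g_1(s)+e^{2\ii k\alpha}g_2(s)+e^{4\ii k\alpha}g_3(s).
\end{equation}
These three equations form a Vandermonde system for $g_1(s),g_2(s),g_3(s)$. Its nodes are $1,e^{2\ii\alpha},e^{4\ii\alpha}$ under \Hyp1, and $1,e^{4\ii\alpha},e^{8\ii\alpha}$ under \Hyp2. They are distinct by the assumption on $\alpha$. Hence \eqref{split} gives
$$\|g_j(s)\|\le\varepsilon+CN^{-2}\,\Xi,\qquad0\le s\le2\alpha,$$
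with $\varepsilon$ negligible. The vectors $p_{j,n}\rho^{n\beta+2j-2}$ are the Fourier coefficients of the $2\alpha$-periodic function $e^{-2\ii(j-1)s}g_j(s)$, so they obey the same bound. The terms with $n>N$ contribute at most $10^{-N\beta}|P_j|_R$ to $|P_j|_\rho$, which is negligible. Summing over $n\le N$ and using \eqref{split} again, we obtain $\Xi\le\varepsilon'+CN^{-1}\Xi$ with $\varepsilon'$ negligible. Thus $\Xi$ is negligible. By \eqref{K}, so is $|U|_{\rho/2}$.

\smallskip\noindent\emph{The wedge.} Put $x_3=\kappa s$ with $\kappa=R/5$. By $ii)$ and \eqref{hat}, $(\Phi,U)$ is a tame element of $H^1(\mathcal S_R;\widehat E_0\times\widehat E^3)$. In \eqref{casc}, we move $\partial_3^2$ to the right-hand side and replace it by $\kappa^{-2}D^2$. By \eqref{trunc}, this creates negligible errors and adds a tame linear operator to $\mathcal G$ and to each $M_{jj}$. So we obtain a system of the form \eqref{casc} in the sector.

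On an observed side, the trace of $U_1$ is a tame holomorphic function of $s$ in $|s|<5$, with values in $L^2(0,R;E)$. It is negligible in $L^2$ over $-1<s<1$. By \eqref{two} and \eqref{hat}, it is negligible in $L^2(0,R;\widehat E)$. The case of the sector now shows that $U$ is negligible in $L^2(\mathcal S_\rho;\widehat E^3)$ for a moderate $\rho$. Hence it is negligible in $L^2(\mathcal S_\rho\times(-\kappa,\kappa);E^3)$.

\smallskip\noindent\emph{The octant.} Let $\pi_k$ be the operation of setting $x_k=0$. By \eqref{two}, each $\pi_kU_1$ is negligible on the polydisc of radius $R/2$. Put $v=(1-\pi_1)(1-\pi_2)(1-\pi_3)U_1$. Then $U_1-v$ is negligible on this polydisc, and $v$ is divisible by $b$ because it is even in each variable. Eliminating $U_2$ and $U_3$ from \eqref{casc}, we obtain
$$\Delta^3v=\sum_{|\gamma|\le4}c_\gamma\,\partial^\gamma v+g$$
on the polydisc of radius $R/4$. By Cauchy's estimates, the holomorphic $\mathcal L(E)$-valued coefficients $c_\gamma$ are tame there, and $g$ is negligible.

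For a power series with homogeneous parts $f^{(n)}$, let $[f]_\rho=\sum_n\rho^n\sup_{\mathbb S^2}\|f^{(n)}\|$. This norm is submultiplicative, and it is at most twice the supremum of $\|f\|$ on the polydisc of radius $2\rho$. Markov's inequality on the ball gives $\sup_{\mathbb S^2}\|\partial_kf^{(n)}\|\le n^2\sup_{\mathbb S^2}\|f^{(n)}\|$.

Let $v_N=\sum_{n\le N}v^{(n)}$. The terms of degree at most $N-6$ in the equation for $v$ involve only $v_N$. Thus, for $\rho\le R/16$, Lemma~\ref{fischer} yields
$$[v_N]_\rho\le CN^{13}\rho^6[\Delta^3v_N]_\rho\le N^C\rho^2[v_N]_\rho+N^C[g]_\rho ,$$
with $C$ independent of $\rho$. For a suitable moderate $\rho$, it follows that $[v_N]_\rho$ is negligible. So is $[v-v_N]_\rho\le2^{-N}[v]_{2\rho}$. By Markov's inequality, the derivatives of $v$ of order at most four are negligible on the real ball $B_{\rho/2}$. The same is then true for $U_1$, and \eqref{casc} shows that $U_2$ and $U_3$ are negligible there too.
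\end{proof}

\subsection{Propagation of smallness through the polyhedron}

Take any point of $\overline\Omega$ as the origin, and let $R\le1/2$ be so small that $\Omega$ coincides with a cone in $B_R$. At a boundary point we write this cone as $\cC'\times\R^{d-k}$, with coordinates $x=(x',x'')$. Here $\cC'\subset\R^k$, and $k$ is the codimension of the open face, open edge or vertex containing the point.

We need two Carleman estimates. The first one has the classical convexified logarithmic weight (see \cite{Hor}) and carries smallness away from a point. The second one carries it into a face, an edge or a vertex. We prove both, since functions in $V_2$ may be singular at the edges.

\begin{lemma}\label{carl}
If $R$ is small and $\tau$ is large, then
\begin{equation}\label{carleman}
\tau^{3/2}\|e^\psi v\|\le C\|e^\psi\Delta v\|
\end{equation}
for all $v\in V_2$ supported in $B_R$, in each of the following cases:
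\begin{itemize}
\item[$i)$] $\psi=\tau(|x|-\log|x|)$, and $v$ vanishes near the origin;
\item[$ii)$] the origin lies on $\Gamma$, and $\psi=\sqrt{\tau^2|x'|^2+3}+\frac\tau2|x'|^2-\frac\tau4|x''|^2$.
\end{itemize}
The same holds for functions with values in a Hilbert space.
\end{lemma}

\begin{proof}
By summing over components, it suffices to treat real $v$.

$i)$ Put $|x|=e^s$. Expand $|x|^{(d-2)/2}v$ and $|x|^{(d+2)/2}\Delta v$ in the Neumann eigenfunctions of the spherical section of the cone. The corresponding coefficients $f(s)$ and $g(s)$ satisfy $f''-\kappa^2f=g$ for some $\kappa\ge0$. Equivalently,
$$(\partial_s-\psi'+\kappa)(\partial_s-\psi'-\kappa)(e^\psi f)=e^\psi g .$$
For compactly supported $w$ we have
$$\int|(\partial_s-\psi'\pm\kappa)w|^2\,ds=\int\bigl(|w'|^2+(\psi'\mp\kappa)^2w^2+\psi''w^2\bigr)\,ds.$$
Here $\kappa-\psi'\ge\tau/2$ and $\psi''=\tau e^s$. Applying the identity to each factor, we get $\tau^3\int e^se^{2\psi}f^2\le4\int e^{2\psi}g^2$. Summation over the modes gives $\tau^3\int|x|^{-1}e^{2\psi}v^2\,dx\le4\int|x|^2e^{2\psi}|\Delta v|^2\,dx$, which implies \eqref{carleman}.

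$ii)$ The functions $\psi$ and $\Delta\psi$ are smooth in $(|x'|^2,x'')$, so their normal derivatives vanish on $\Gamma\cap B_R$. In particular, $f=e^\psi v\in V_2$. We write $e^\psi\Delta v=\mathsf Sf-\mathsf Tf$, where
$$\mathsf Sf=\Delta f+|\nabla\psi|^2f,\qquad\mathsf Tf=2\nabla\psi\cdot\nabla f+(\Delta\psi)f .$$
The flow of $\nabla\psi$, cut off outside the support of $f$, preserves $\Omega$. Moreover, $f$ minimizes $w\mapsto\|\nabla w\|^2+2\langle\Delta f,w\rangle$ on $H^1(\Omega)$. We compose $f$ with the flow, change variables in the first term, and differentiate at time zero. This gives the Rellich identity
$$2\langle\Delta f,\nabla\psi\cdot\nabla f\rangle=\int_\Omega\bigl(\Delta\psi\,|\nabla f|^2-2\psi''(\nabla f,\nabla f)\bigr)$$
without any use of second derivatives of $f$. Ordinary integrations by parts in the remaining terms then yield
\begin{equation}\label{comm}
-2\langle\mathsf Sf,\mathsf Tf\rangle=\int_\Omega\bigl(4\psi''(\nabla f,\nabla f)+4\psi''(\nabla\psi,\nabla\psi)f^2-(\Delta^2\psi)f^2\bigr).
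\end{equation}

Let $r=|x'|$ and $G=\sqrt{\tau^2r^2+3}$. The function $G$ is convex, $\Delta^2\psi=\Delta^2G$, and $\psi''=G''+\operatorname{diag}(\tau I_k,-\frac\tau2I_{d-k})$. A direct computation gives
\begin{gather*}
4G''(\nabla\psi,\nabla\psi)\ge4G_{rr}G_r^2=12\tau^4(G^2-3)G^{-5},\\
\Delta^2G=\tau^4\bigl((k-1)(3-k)G^{-3}+18(3-k)G^{-5}-135\,G^{-7}\bigr).
\end{gather*}
Put $m=G^2\ge3$. For $k=1,2,3$, the quantity $\tau^{-4}G^7(4G_{rr}G_r^2-\Delta^2G)$ equals, respectively,
$$12(m-3)^2+27,\qquad11m^2-54m+135,\qquad12m(m-3)+135.$$
All three are positive. So the terms containing $G''$ and $\Delta^2G$ can be dropped from \eqref{comm}, and
$$-2\langle\mathsf Sf,\mathsf Tf\rangle\ge4\tau\bigl(\|\nabla'f\|^2+\|f\nabla'\psi\|^2\bigr)-2\tau\bigl(\|\nabla''f\|^2+\|f\nabla''\psi\|^2\bigr).$$
Now $\|\nabla''f\|^2\le\|\nabla f\|^2=\|f\nabla\psi\|^2-\langle\mathsf Sf,f\rangle$ and $|\nabla''\psi|\le\tau R/2$. Hence
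$$\|e^\psi\Delta v\|^2\ge\|\mathsf Sf\|^2-2\langle\mathsf Sf,\mathsf Tf\rangle\ge2\tau\bigl(\|\nabla'f\|^2+\|f\nabla'\psi\|^2\bigr)-(\tau^3R^2+\tau^2)\|f\|^2 .$$
We have $|\nabla'\psi|\ge\tau/2$ for $r\ge1/\tau$. Also, the Poincar\'e inequality along the rays of $\cC'$ gives
$$\tau^2\int_{r<1/\tau}f^2\le C\int_{r<2/\tau}|\nabla'f|^2+C\tau^2\int_{1/\tau<r<2/\tau}f^2 .$$
Therefore $\|\nabla'f\|^2+\|f\nabla'\psi\|^2\ge c\tau^2\|f\|^2$, with $c$ independent of $R$. This proves \eqref{carleman} for small $R$ and large $\tau$.
\end{proof}

\begin{proposition}\label{prop}
Let $U$ take values in a Hilbert space and satisfy $\|U\|_{V_2}\le C$. Assume that
$$\|\Delta U(x)\|\le CN^{4/3}\|U(x)\|+e(x)\quad\text{a.e. in }\Omega,$$
with $e$ negligible in $L^2(\Omega)$. If $U$ is negligible in $L^2(\Omega\cap B_\rho(x_0))$ for some moderate $\rho$, then $\|U\|_{L^2(\Omega)}\le e^{-cN/\log N}$.
\end{proposition}

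\begin{proof}
Call a quantity \emph{small} if it is at most $e^{-cN/\log N}$. Call a point of $\overline\Omega$ \emph{good} if $U$ is small in $L^2$ on a neighborhood of it that is independent of $N$ and $U$. By compactness, it suffices to show that every point is good. For Lipschitz $0\le\zeta\le1$, testing $\Delta U$ with $\zeta^2U$ gives
\begin{equation}\label{cacc}
\|\zeta\nabla U\|^2\le C(1+\|\nabla\zeta\|_\infty)\|U\|_{L^2(\Omega\cap\operatorname{supp}\zeta)} .
\end{equation}
Thus $U$ is small in $H^1$ near any fixed compact set of good points.

We take $\tau=\varepsilon N/\log N$, where the constant $\varepsilon>0$ is chosen anew at each step. Let $\chi$ be a radial cutoff function, so that $\chi U\in V_2$. Since $N^{4/3}=o(\tau^{3/2})$, Lemma~\ref{carl} gives
\begin{equation}\label{absorb}
\|e^\psi\chi U\|\le\|e^\psi\chi e\|+\|e^\psi[\Delta,\chi]U\| .
\end{equation}

First use the weight $i)$, that is, $e^\psi=w(|x|)^\tau$ with the decreasing function $w(r)=e^r/r$. We may suppose $\rho\le R/8$. Let $\chi=1$ for $\rho/2\le|x|\le R/2$, with support in $\rho/4<|x|<R$. Then \eqref{absorb} implies
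$$w(R/4)^\tau\|U\|_{L^2(\Omega\cap\{\rho/2<|x|<R/4\})}\le C\rho^{-2}(8/\rho)^\tau\bigl(\|U\|_{H^1(\Omega\cap B_{\rho/2})}+\|e\|\bigr)+Cw(R/2)^\tau .$$
At the center $x_0$, the bracket is negligible by \eqref{cacc}, while $(8/\rho)^\tau\le e^{C\varepsilon N}$. Choosing $\varepsilon$ small, we see that $x_0$ is good.

Next take as center a good interior point $x$, with $\rho$ fixed. Now the bracket is small and $(8/\rho)^\tau\le e^{C\varepsilon N/\log N}$. Hence all points of $B_{R/4}(x)$ are good. The proof of case $i)$ allows $R=\min\{1/2,\operatorname{dist}(x,\Gamma)\}$. Since $\Omega$ is connected, all its points are good.

For boundary points we argue by induction on $k=1,\dots,d$. We may then assume that all points of $\overline\Omega\cap\overline{B_R}$ with $x'\ne0$ are good. The weight $ii)$ satisfies $\psi=\tau\psi_0+O(1)$, where $\psi_0=|x'|+|x'|^2/2-|x''|^2/4$. Let $\chi=1$ on $B_{R/2}$, with support in $B_R$, and let $\delta=R^2/64$. The compact set
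$$\overline\Omega\cap\{R/2\le|x|\le R\}\cap\{\psi_0\ge-2\delta\}$$
does not meet $\{x'=0\}$, so $U$ is small in $H^1$ near it. Therefore \eqref{absorb} gives
$$\|U\|_{L^2(\Omega\cap B_{R/2}\cap\{\psi_0>-\delta\})}\le Ce^{C\tau}e^{-cN/\log N}+Ce^{-\delta\tau}.$$
For small $\varepsilon$, this shows that the origin is good.
\end{proof}

\subsection{Controllability of the linearized system}

The map $(p,q)\mapsto(-aAp+l_0Aq,\gamma_0Ap)$ is bounded from $Z$ to $Z_-$. By \eqref{hol}, it depends holomorphically on $t$ near $I$. Thus, by \eqref{smooth}, the backward system \eqref{adj} is well posed in $Z$ on subintervals of $I$. For its solutions we put
$$\cE(t)=\|Ap(t)\|+\|q(t)\|_{V_1}.$$
This is equivalent to the norm of $Z$ modulo the constant solutions $(c,0)$, which reflect the conservation of mass.

\begin{lemma}\label{interp}
Assume one of \Hyp1--\Hyp3. There are $c_0,N_*>0$ with the following property. If $N\ge N_*$, $t_1=t_0+16N^{-1/3}$ and $[t_0,t_1]\subset I$, then every solution of \eqref{adj} on $[t_0,t_1]$ satisfies
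\begin{equation}\label{int}
\cE(t_0)\le e^{2N}\|q\|_{L^2((t_0,t_1)\times\Gamma_1)}+e^{-c_0N/\log N}\cE(t_1).
\end{equation}
\end{lemma}

\begin{proof}
Put $h=N^{-1/3}$. After subtracting a constant from $p$, we have $\|(p,q)(t_1)\|_Z\le C\cE(t_1)$. The Picard iteration along complex rays extends $(p,q)$ holomorphically to $t_1-\Sigma_{32h}$, with bound $C\cE(t_1)$ in $Z$. This sector contains the disc $|t-t_0|<8h$.

On the disc $|t-t_0|<4h$, Cauchy's estimate bounds $(p_t,q_t)$ in $Z$ by $Ch^{-1}\cE(t_1)$. We also have $Aq=q_t+\gamma_0Ap$ and $\nu A(Ap)=p_t-aAp+l_0Aq$. Hence the triple \eqref{defU} is holomorphic on this disc with values in $V_2^3$, and
$$\|U(t)\|_{V_2}\le M:=Ch^{-1}\cE(t_1).$$
If $\|q\|_{L^2((t_0,t_1)\times\Gamma_1)}\ge e^{-N}M$, then \eqref{int} follows from $\cE(t_0)\le CM$. In the opposite case, we normalize the solution so that $M=1$.

Put $t=t_0+hs$ and $E=\widehat\C$, and regard $\Phi$ and $U$ as $E^3$-valued functions on $\Omega$. By \eqref{hol} and \eqref{hat}, both are bounded in $V_2$, and $\Phi$ is bounded in $L^\infty(\Omega;E^3)$, uniformly in $N$. In \eqref{ref} and \eqref{casc0} we replace $\partial_t$ by $h^{-1}D$. By \eqref{trunc}, this operator has norm at most $N^{4/3}$, and the errors are negligible. We obtain a system of the form \eqref{casc} with $E_0=E^3$. Moreover, $U$ satisfies the differential inequality of Proposition~\ref{prop}.

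The map $s\mapsto U_1|_{\Gamma_1}\in L^2(\Gamma_1)$ is bounded and holomorphic in $|s|<4$, and it is negligible in $L^2$ over $0<s<1$. By \eqref{two} and \eqref{hat}, $U_1$ is negligible in $L^2(\Gamma_1;E)$. Propositions~\ref{corner} and~\ref{prop} now give
$$\|U(t_0)\|\le\|U\|_{L^2(\Omega;E^3)}\le e^{-cN/\log N}.$$
Interpolating $V_1$ between $V_0$ and $V_2$, and undoing the normalization, we get $\cE(t_0)\le Ce^{-cN/(2\log N)}M$. Since $M=CN^{1/3}\cE(t_1)$, this proves \eqref{int}.
\end{proof}

\begin{proposition}\label{null}
Assume one of \Hyp1--\Hyp3. There is $C>0$ with the following property. For every interval $J=[t_0,t_0+\ell]\subset I$ and every $(y_o,z_o)\in X$ with $\int_\Omega y_o=0$, some control $u$ steers the solution of \eqref{lin} from $(y_o,z_o)$ at time $t_0$ to zero at time $t_0+\ell$, and
\begin{equation}\label{cost}
\|u\|_{L^2(J\times\Gamma_1)}\le e^{C/\ell^4}\|(y_o,z_o)\|_X .
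\end{equation}
\end{proposition}

\begin{remark}
If $\bar Y$ is stationary, then \eqref{lin} is autonomous and $J$ can be translated at will. The mean value of $F''(\varphi_\infty)=3\varphi_\infty^2-1$ equals $F''(c)$ for some real constant $c$. So the averaged system of \cite{CGM} is, up to the scaling of $z$, the linearization around a constant state. Under \Hyp1, \Hyp2 or \Hyp3, it is therefore null controllable in any time for data of zero mass, without either of the spectral assumptions made there.
\end{remark}

\begin{proof}[Proof of Proposition \ref{null}]
Starting from a number $N_0\ge N_*$, define
$$N_{j+1}=N_j+\frac{c_0N_j}{3\log N_j},\qquad t_{j+1}=t_j+16N_j^{-1/3}.$$
Each range $[2^mN_0,2^{m+1}N_0)$ contains at most $C\log(2^{m+1}N_0)$ of the numbers $N_j$. Hence $\sum_j16N_j^{-1/3}\le CN_0^{-1/4}$. Taking $N_0=C'\ell^{-4}$ with $C'$ large, we ensure that all $t_j$ lie in $J$ and that $\sum_je^{-N_j}\le1$. For a solution of \eqref{adj} on $J$, Lemma~\ref{interp} gives
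$$e^{-3N_j}\cE(t_j)-e^{-3N_{j+1}}\cE(t_{j+1})\le e^{-N_j}\|q\|_{L^2(J\times\Gamma_1)} .$$
Since $\cE$ is bounded on $J$, summation over $j$ yields the observability inequality
\begin{equation}\label{obs}
\cE(t_0)\le e^{3C'/\ell^4}\|q\|_{L^2(J\times\Gamma_1)} .
\end{equation}

Expand \eqref{lin} and \eqref{adj} in the eigenfunctions of $A$, integrate the products of corresponding coefficients over $J$, and sum. This gives the duality identity
$$\Bigl[\langle y,p\rangle+\langle z,q\rangle\Bigr]_{t_0}^{t_0+\ell}=\int_J\int_{\Gamma_1}uq .$$
As $y_o$ has zero mean, $|\langle y_o,p(t_0)\rangle+\langle z_o,q(t_0)\rangle|\le C\|(y_o,z_o)\|_X\,\cE(t_0)$. By \eqref{obs} and the Riesz theorem, there is $u$ satisfying \eqref{cost} such that
$$\int_J\int_{\Gamma_1}uq=-\langle y_o,p(t_0)\rangle-\langle z_o,q(t_0)\rangle$$
for all solutions of \eqref{adj}. Their final data are arbitrary in $Z$, so $(y,z)(t_0+\ell)=0$.
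\end{proof}

\subsection{Controllability and stabilization of the nonlinear system}

We return to the original variables. The pairs $(\varphi,\theta)$ and $(\varphi,\sigma)$ have equivalent norms in $X=H^1(\Omega)\times L^2(\Omega)$.

\begin{theorem}\label{main}
Assume one of \Hyp1--\Hyp3. Let $\nu,l_0,\gamma_0,T>0$, and let $(\bar\varphi,\bar\theta)\in C([0,T];X)$ solve \eqref{s1}--\eqref{s2} with $u=0$. Then there are $\delta,C>0$ with the following property. Whenever
$$\varepsilon:=\|(\varphi_o,\theta_o)-(\bar\varphi,\bar\theta)(0)\|_X\le\delta\qquad\text{and}\qquad\int_\Omega\varphi_o=\int_\Omega\bar\varphi(0),$$
there is $u\in L^2((0,T)\times\Gamma_1)$, with $\|u\|\le C\varepsilon$, such that the solution of \eqref{s1}--\eqref{s3} exists on $[0,T]$ and satisfies
$$\varphi(T)=\bar\varphi(T),\qquad\theta(T)=\bar\theta(T).$$
In particular, this holds if $\Omega\subset\R^3$ is a convex polyhedron and $\Gamma_1$ is any neighborhood in $\Gamma$ of one of its vertices.
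\end{theorem}

\begin{proof}
We take $u=0$ before $I$. At the left endpoint of $I$, the distance between $Y$ and $\bar Y$ is then some $\varepsilon_0\le C\varepsilon$.

Let $J$ be a subinterval of $I$. Suppose that the distance at its left endpoint and the norm of a control on $J$ add up to $\eta$. If $\eta\le\eta_*$, then $Y$ exists on $J$ and $\|Y-\bar Y\|_X\le C\eta$ there. Moreover, $Y-\bar Y$ differs by at most $C\eta^2$ from the solution of \eqref{lin} with the same datum and control. This follows from \eqref{smooth} and the singular Gronwall lemma, because $\mathcal N$ is a polynomial. The constants $\eta_*$ and $C$ do not depend on $J$.

Divide $I$ into consecutive intervals $J_j$, $j\ge0$, of lengths $\ell_j=\ell_02^{-j/5}$. Let $\varepsilon_j$ be the distance at the left endpoint of $J_j$. On $J_j$ we use the control $u_j$ that Proposition~\ref{null} assigns to the current value of $Y-\bar Y$. This is allowed, since the two masses remain equal. With $b_j=C2^{4j/5}$ we obtain
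$$\varepsilon_j+\|u_j\|\le e^{b_j}\varepsilon_j,\qquad\varepsilon_{j+1}\le e^{b_j}\varepsilon_j^2,$$
as long as $e^{b_j}\varepsilon_j\le\eta_*$. The sum $b_*=\sum_j2^{-j-1}b_j$ is finite, and induction gives $\varepsilon_j\le(e^{b_*}\varepsilon_0)^{2^j}$. If $e^{b_*}\varepsilon_0\le e^{-1}$, it follows that
$$\sum_je^{b_j}\varepsilon_j\le e^{b_*}\varepsilon_0\sum_je^{b_j+1-2^j}\le C\varepsilon_0 .$$
For small $\delta$ the construction therefore never stops, and $\|u\|\le C\varepsilon$. Furthermore, $Y-\bar Y$ tends to zero in $X$ at the right endpoint of $I$. From then on we take $u=0$, and $Y=\bar Y$.
\end{proof}

We can now solve the nonlinear stabilization problem posed in \cite{CGM}, for the containers considered here.

\begin{corollary}\label{feed}
Assume one of \Hyp1--\Hyp3. Let $Y_\infty\in X$ be any stationary solution of the uncontrolled system, and let $\eta>0$. Then there are finitely many $\Psi_k\in L^2(\Omega)^2$ and $g_k\in L^2(\Gamma_1)$, and constants $\delta,C>0$, with the following property. If $Y(0)$ has the same mass as $Y_\infty$ and $\|Y(0)-Y_\infty\|_X\le\delta$, then the system \eqref{abs} with the feedback
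$$u=\sum_k\langle Y-Y_\infty,\Psi_k\rangle\,g_k$$
has a global solution, and $\|Y(t)-Y_\infty\|_X\le Ce^{-\eta t}\|Y(0)-Y_\infty\|_X$ for all $t\ge0$.
\end{corollary}

\begin{proof}
We use the spectral decomposition method \cite{Tri}, in the spaces of pairs whose first component has zero mean. The operator $\mathcal A=-\operatorname{diag}(\nu A^2,A)+\mathcal N'(Y_\infty)$ in $X_-$ has domain $Z$, which is compactly embedded in $X$. Hence it generates an analytic semigroup and has compact resolvent. The control operator $\mathcal B$ is bounded with values in $X_-$.

Let $\Pi$ be the spectral projection for the finitely many eigenvalues with real part at least $-2\eta$. By Proposition~\ref{null}, the finite-dimensional pair $(\mathcal A\Pi,\Pi\mathcal B)$ is null controllable, hence controllable. By pole shifting, there is a finite rank operator $\mathcal K=\mathcal K\Pi$ such that the block triangular operator $\mathcal A+\mathcal B\mathcal K$ has spectral bound less than $-2\eta$. This operator $\mathcal K$ has the required form, since $X_-'=Z$.

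By \eqref{smooth}, the closed loop semigroup is bounded by $Ce^{-2\eta t}$ in $\mathcal L(X)$ and by $Ct^{-3/4}e^{-2\eta t}$ in $\mathcal L(X_-,X)$. The nonlinear remainder is a polynomial from $X$ to $X_-$ that vanishes to second order, and its first component has zero mean. We conclude by contraction in the norm $\sup_{t\ge0}e^{\eta t}\|Y(t)-Y_\infty\|_X$.
\end{proof}

\begin{corollary}\label{rest}
Assume one of \Hyp1--\Hyp3. For every $(\varphi_o,\theta_o)\in X$ and every $\varepsilon>0$, there are a time $T$ and a control with $\|u\|_{L^2((0,T)\times\Gamma_1)}\le\varepsilon$ such that $(\varphi,\theta)(T)$ is a stationary solution of the uncontrolled system.
\end{corollary}

\begin{proof}
Let $u=0$ at first. For $t>0$, the regularity \eqref{hol} justifies the identity
$$\frac d{dt}\int_\Omega\Bigl(\frac\nu2|\nabla\varphi|^2+F(\varphi)+\frac{\gamma_0}{2l_0}\theta^2\Bigr)=-\|\nabla\mu\|^2-\frac{\gamma_0}{l_0}\|\nabla\theta\|^2 .$$
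Thus the solution is global and bounded in $X$. By \eqref{hol} again, $(\varphi,\mu,\theta)$ is bounded in $V_2^3$ for $t\ge1$. Along some sequence $t_n\to\infty$, the right-hand side tends to zero and $(\varphi,\mu,\theta)$ converges in $V_1^3$. In the limit $\mu$ and $\theta$ are constant, so the limit is a stationary solution with the same mass. It remains to apply Theorem~\ref{main} to this solution on $[t_n,t_n+1]$, with $n$ large.
\end{proof}

\begin{remark}\label{sharp}
The geometric assumption cannot be omitted. Suppose that $A\zeta=\nu^{-1}\zeta$ for some $\zeta\ne0$ that equals a constant $c$ on $\Gamma_1$. Then every solution, for every control, satisfies
$$\frac d{dt}\Bigl(\langle\varphi,\zeta\rangle+\gamma_0\langle\sigma,\zeta-c\rangle\Bigr)=-\frac1\nu\langle\mu+\gamma_0\theta,\zeta\rangle=-\frac1\nu\langle\varphi^3,\zeta\rangle .$$
Take the target $\bar Y=0$ and the datum $Y(0)=(\varepsilon\zeta,0)$, which has zero mass. The quantity in parentheses starts at $\varepsilon\|\zeta\|^2$. In a fixed time, a control of size $O(\varepsilon)$ changes it only by $O(\varepsilon^3)$. The same bound holds over $(0,\infty)$ for a solution of size $O(\varepsilon e^{-\eta t})$. So the conclusions of Theorem~\ref{main} and of Corollary~\ref{feed} both fail.

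This happens in $\Omega=(0,\pi)^d$ when $\Gamma_1$ is the face $x_1=0$, with $\nu=1$ and $\zeta=\cos x_1$. Thus the right angle must be excluded from \Hyp2. It also happens in a ball with $\Gamma_1=\Gamma$, whenever $\nu^{-1}$ is a radial Neumann eigenvalue. In fact, for $\Gamma_1=\Gamma$ the condition on $\zeta$ is Schiffer's overdetermined problem, which is now known to have solutions in noncircular convex domains as well; see \cite{GHHL} and the references there.
\end{remark}

\section{Conclusions}

Whether the heat flux can control phase separation depends on the shape of the heated wall. In a ball, even the whole boundary may miss a mode. Near any vertex of a convex polyhedron of $\R^3$, and more generally under \Hyp1--\Hyp3, an arbitrarily small patch gives local exact controllability to all uncontrolled trajectories of the same mass, for all positive coefficients. The same patch locally stabilizes every stationary solution in its mass class, with no assumption on the spectrum.

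Some cases are not decided here. The Vandermonde system \eqref{rot} is singular when both sides of an angle $\pi/2$ or $3\pi/2$ are heated, and when one side of an odd multiple of $\pi/4$ is heated. In particular, we do not treat the rectangle heated around a vertex. Our proofs use flat faces and the polynomial form of $F$, and we do not claim that the exponent $4$ in \eqref{cost} is optimal.

\end{document}
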